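# Linear and exponential storage capacity of fully connected neural networks at finite temperatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal storage capacity of a fully connected network of $N$ binary neurons is studied rigorously as a function of the temperature $T$ and the required overlap $m$. The dynamics is the exact parallel stochastic one. The couplings have unit row norms and zero diagonal, and need not be symmetric. A pattern counts as stored if a trajectory started from a suitably chosen state keeps overlap $m$ with it for a long time. Two phases are shown to exist. In one, the number of random patterns that can be stored is of order $N/(1+\kappa^2)$, where $\kappa=T\tanh^{-1}m$. In the other, a single network stores all but an exponentially small fraction of the $2^N$ patterns, each for an exponentially long time. The change occurs at $T\approx\sqrt{1-m}/m$, up to constants and logarithmic factors. With $N\to\infty$ taken first, the capacity per neuron is found exactly in two limits. As $m\to1$ well inside the linear phase, it follows Gardner's curve at margin $\kappa$. As $T\to\infty$ with $m\ge5/6$, it is asymptotic to $m^2/\kappa^2$.

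## I. Introduction

The storage capacity of a noiseless network with optimal couplings is well understood. Requiring each pattern to be a fixed point gives one perceptron problem for each neuron. Two random patterns per neuron can then be stored [1], and Gardner's calculation [2] gives the capacity $\alpha_G(\kappa)$ when a stability margin $\kappa$ is imposed. Her formula is now a theorem [3–5]. A noisy network, however, has no fixed points. Shim, Kim and Choi [6] therefore proposed to call a pattern stored when the long-time overlap with it exceeds a tolerance parameter $m$, and asked for the optimal capacity as a function of $m$ and $T$. They treated extremely diluted networks by means of a one-variable recursion and a replica-symmetric ansatz, and left the fully connected case open. Related calculations for diluted networks appear in Refs. [7,8].

The difficulty is that the retrieval state need not coincide with the pattern. The designer of the network may put errors wherever they are useful, so the problem no longer separates into perceptrons. The rigorous results known to us on retrieval with errors concern particular couplings. The Hebb rule gives linearly many energy valleys near random patterns [9]. Special constructions give $e^{c\sqrt N}$ [10] and $e^{cN}$ [11] robust memories, but these are the words of a fixed code, and the number of arbitrary patterns is generally taken to be $O(N)$.

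In this paper we treat the fully connected problem with the exact dynamics, optimizing over all normalized couplings and over the initial state. We find that the capacity need not be $O(N)$. For every $m<1$ there is a positive temperature below which one fixed network has a long-lived retrieval state for almost every pattern. Above a temperature larger only by constant and logarithmic factors, no network stores more than $O(N)$ random patterns. In this linear phase we determine the capacity up to absolute constants, and we obtain its exact asymptotic form as $m\to1$ (away from the boundary) and as $T\to\infty$ (for $m\ge5/6$). The exact results also hold if the dynamics must start at the pattern itself. The exponential phase uses the freedom to prepare the initial state.

Section II defines the capacity and states the results. The networks with exponential capacity are constructed in Sec. III. Section IV proves upper bounds valid for all couplings, and Sec. V gives networks that attain them. Section VI contains a short discussion.

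## II. Storage capacity under the exact dynamics

Given the state $s(t)\in\{\pm1\}^N$, all neurons are updated independently according to

$$P[s_i(t+1)=\pm1]=\tfrac12\{1\pm\tanh[\beta(Js(t))_i]\},\qquad \beta=1/T. \tag{1}$$

We call $J$ *admissible* if $J_{ii}=0$ and $\sum_jJ_{ij}^2=1$ for every $i$. This is the normalization of Ref. [6], with the factor $N^{-1/2}$ absorbed in $J$. The patterns $\xi^1,\dots,\xi^p$, with $p=\alpha N$, are independent and uniform in $\{\pm1\}^N$. The overlap with a pattern $\xi$ is $M(t)=\xi\cdot s(t)/N$. For $0<m<1$ and $T>0$ we put

$$\delta=\frac{1-m}2,\qquad \kappa=T\tanh^{-1}m=\frac T2\log\frac{1-\delta}{\delta}.$$

To make the results independent of the choice of observation time, we use two notions of recall.

- $J$ recalls $\xi$ *weakly* over $t$ steps if, from some initial state, $t^{-1}\sum_{u=1}^t\mathbb EM(u)\ge m$.
- $J$ recalls $\xi$ *strongly* at rate $a>0$ if, from some initial state, $M(u)\ge m+a$ for all $1\le u\le e^{aN}$ with probability at least $1-e^{-aN}$.

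We write "whp" for "with probability tending to one as $N\to\infty$". Let $\alpha_-(m,T)$ be the supremum of those $\alpha$ for which, at some fixed rate, whp an admissible $J$ recalls all the patterns strongly. Let $\alpha_+(m,T)$ be the infimum of those $\alpha$ for which, for every sequence $t_N\to\infty$, whp no admissible $J$ recalls all the patterns weakly over $t_N$ steps. Then $\alpha_-\le\alpha_+$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following hold for all $0<m<1$ and $T>0$.*

*(a) If $\kappa\le c\sqrt\delta/\log(1/\delta)$, there is $a>0$ such that, for every large $N$, one admissible $J$ recalls strongly at rate $a$ all but a fraction $e^{-aN}$ of the $2^N$ patterns. In particular it stores $e^{aN/2}$ random patterns whp, and $\alpha_\pm=\infty$.*

*(b) If $\kappa\ge C\sqrt{\delta\log(1/\delta)}$, then*

$$\frac{c}{1+\kappa^2}\le\alpha_-\le\alpha_+\le\frac{C}{1+\kappa^2}.$$

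Since $\tanh^{-1}m$ is comparable to $m\log(1/\delta)$, the two conditions read, with other constants,

$$T\le\frac{c\sqrt\delta}{m\log^2(1/\delta)}\qquad\text{and}\qquad T\ge\frac{C\sqrt\delta}{m\log^{1/2}(1/\delta)}.$$

Both phases therefore occur at every $m$ and at every $T$.

For the second result let $Dz$ be the standard Gaussian measure and

$$\alpha_G(\kappa)=\Big[\int Dz\,(\kappa+z)_+^2\Big]^{-1}.$$

**Theorem 2.** *(a) Along any sequence of parameters $(m,T)$ with $m\to1$ and $\kappa^2/[\delta\log(1/\delta)]\to\infty$,*

$$\alpha_\pm(m,T)=(1+o(1))\,\alpha_G(\kappa).$$

*(b) Along any sequence with $m\ge5/6$ and $\kappa\to\infty$,*

$$\alpha_\pm(m,T)=(1+o(1))\Big(\frac{m}{T\tanh^{-1}m}\Big)^2.$$

*In both cases the lower bound is attained with the dynamics started at the pattern.*

For example, at fixed $T$ the capacity vanishes as $4/[T\log(1-m)]^2$ when $m\to1$. The combination $T\tanh^{-1}m$ already appears in Ref. [6], in a simplified one-step criterion imposed at each site. Theorem 2(a) shows that it governs the true dynamics, and Theorem 1(a) shows that the hypothesis of Theorem 2(a) is necessary up to logarithms.

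We now collect the tools. We write $|v|$ for the Euclidean norm, $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms, and $\|A\|_k$ for the largest operator norm of a submatrix with at most $k$ rows and $k$ columns. Integer parts are omitted, and $c,C$ may change from line to line. Besides the inequalities of Hoeffding, McDiarmid, Efron–Stein and Sudakov [12,13], we use three known facts.

**(F1)** If $f$ is a convex 1-Lipschitz function of independent variables in $[-1,1]$, then $P(|f-\mathbb Ef|>t)\le2e^{-ct^2}$. Convexity is not needed if the variables are uniform on $[-1,1]$ [12,13].

**(F2)** Let $X$ be an $n\times n'$ matrix of independent uniform signs, and let $n,n',k,l$ grow proportionally. Whp its extreme singular values are $\sqrt n+\sqrt{n'}$ and $|\sqrt n-\sqrt{n'}|$, up to $o(\sqrt n)$ [14]. By the usual net argument and a union bound [13], whp every $k\times l$ submatrix has norm at most $C\sqrt{k\log(en/k)+l\log(en'/l)}$, and

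$$\|I-X^TX/n\|_k\le C(\theta+\theta^2),\qquad \theta^2=(k/n)\log(en'/k).$$

**(F3)** Let $X$ be a $p\times n$ matrix of independent uniform signs, with $p/n\to\alpha$, and let $\kappa'>0$. Whp the inequalities $(Xw)_\mu\ge\kappa'$, $\mu\le p$, have a solution with $|w|\le1$ if $\alpha<\alpha_G(\kappa')$, and have none if $\alpha>\alpha_G(\kappa')$. See Ref. [3], or combine Ref. [4] with Theorem 1 of Ref. [5].

Call a state $\sigma$ *$(h,\rho)$-stable* for $J$ if, for every $x\in[-1,1]^N$ with $\|x-\sigma\|_1\le2\rho N$, we have $\sigma_i(Jx)_i\ge h$ at all but $\rho N/2$ sites.

**Lemma 1.** *If $\sigma$ is $(h,\rho)$-stable and $e^{-2\beta h}\le\rho/4$, the dynamics leaves the Hamming ball of radius $\rho N$ about $\sigma$ with probability at most $e^{-\rho^2N/8}$ per step.*

*Proof.* From any state of the ball, the expected number of disagreements with $\sigma$ after one step is at most $\rho N/2+\rho N/4$. Apply Hoeffding's inequality. ∎

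Two remarks help in checking stability. First, a vector with $\|v\|_\infty\le2$ and $\|v\|_1\le2k$ is a convex combination of $k$-sparse vectors with entries $0,\pm2$. Hence

$$|(Av)_S|\le2\sqrt k\,\|A\|_k\qquad\text{for every set $S$ of at most $k$ sites.} \tag{2}$$

Second, suppose that $\sigma$ is $(h,\rho)$-stable, $h>0$, for a matrix with zero diagonal and row norms at most $K$. Normalize each row, replacing any zero row by an admissible one. Then $\sigma$ is $(h/K,\rho)$-stable for the resulting admissible matrix.

## III. Networks with exponential capacity

A neuron cannot read its own state, but it can infer that state from the others if a few linear measurements of the whole configuration are known. We let most neurons hold the pattern unchanged, and keep the measurements in a small register that protects itself. The use of a smaller protected memory for check symbols is familiar from coding theory [15].

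**Proposition 1.** *Let $\varepsilon$ be sufficiently small and $\Lambda=\log(1/\varepsilon)$. For all large $N$ there is an admissible $J$ such that all but an exponentially small fraction of the patterns lie within Hamming distance $C\varepsilon\Lambda N$ of a $(c\sqrt{\varepsilon/\Lambda},\varepsilon^4)$-stable state. Here $c$ and $C$ are absolute.*

*Proof.* Put

$$d=\varepsilon N,\quad k=\varepsilon^4N,\quad \ell=\lceil5\Lambda\rceil,\quad R=5\sqrt{\Lambda/\varepsilon},\quad n=4d\ell.$$

Divide the neurons into a data population $D$ of size $N-2n$, a register $Z$ of size $n$, and a reference population $F$ of size $n$. Let $A$ and $B$ be sign matrices of sizes $d\times(N-2n)$ and $\varepsilon n\times n$, scaled to have unit columns. By (F2) they can be chosen so that

$$\|A\|,\|B\|\le C\varepsilon^{-1/2},\qquad \|A\|_k\le C\varepsilon^{3/2}\Lambda^{1/2},\qquad \|I-A^TA\|_k,\ \|I-B^TB\|_k\le C\varepsilon. \tag{3}$$

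We first choose the register states. The vectors $Bz$, $z\in\{\pm1\}^n$, lie in a ball of radius $C\sqrt{n/\varepsilon}$ in dimension $\varepsilon n$. This ball is covered by $(C\varepsilon^{-7/2})^{\varepsilon n}\le2^{n/10}$ sets of diameter $\varepsilon^3\sqrt n$. So there are a family $\mathcal C$ of at least $2^{0.9n}$ sign vectors and a member $z^0$ with

$$|B(z-z^0)|\le\varepsilon^3\sqrt N\qquad(z\in\mathcal C). \tag{4}$$

Since $|\mathcal C|>\sum_{j<n/4}\binom nj$, the Sauer–Shelah lemma [16] gives $n/4=d\ell$ coordinates on which the members of $\mathcal C$ take every possible combination of signs. Label these coordinates $(j,l)$, with $j\le d$ and $l\le\ell$, and define a $d\times n$ matrix $W$ by

$$(Wz)_j=R\sum_{l=1}^{\ell}2^{-l}z_{j,l}.$$

Every point of $[-R,R]^d$ is then within $R2^{-\ell}$, in each coordinate, of $Wz$ for some $z\in\mathcal C$. We have $\|W\|\le R$, and each column of $W$ has at most one nonzero entry. Therefore

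$$\|A^TW\|_k\le R\|A\|_k\le C\varepsilon\Lambda. \tag{5}$$

For a random pattern, each coordinate of $A\xi_D$ is subgaussian with variance parameter at most $1/\varepsilon$. The mean square distance from $A\xi_D$ to $[-R,R]^d$ is thus at most $4Ne^{-\varepsilon R^2/2}=4\varepsilon^{25/2}N$. The distance is a convex $\|A\|$-Lipschitz function of $\xi_D$. The rounding error $\sqrt d\,R2^{-\ell}$ is below $\varepsilon^3\sqrt N/2$ for small $\varepsilon$. By (F1), for all but an exponentially small fraction of the patterns there is $z\in\mathcal C$ with

$$|A\xi_D-Wz|\le\varepsilon^3\sqrt N. \tag{6}$$

We take $\sigma=(\xi_D,z,\mathbf 1)$. It differs from $\xi$ at no more than $2n\le C\varepsilon\Lambda N$ sites.

We define the couplings through the fields $h$ that they produce in a state $x$. Let $f=B^TBz^0$, let $\bar x_F$ be the mean of $x$ over $F$, and set

$$h_D=(I-A^TA)x_D+A^TWx_Z,\qquad h_Z=(I-B^TB)x_Z+f\,\bar x_F.$$

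The field on a neuron of $F$ is the mean of the other neurons of $F$. These couplings do not depend on $\xi$. Their diagonal vanishes because $A$ and $B$ have unit columns. The four blocks displayed have row norms at most $\|A\|$, $\|W\|$, $\|B\|$ and $\max_i|f_i|/\sqrt n\le\|B\|$. Every row therefore has norm at most $CR$.

Now let $x=\sigma+v\in[-1,1]^N$ with $\|v\|_1\le2k$. Then

$$h_D-\xi_D=A^T(Wz-A\xi_D)+(I-A^TA)v_D+A^TWv_Z,$$

$$h_Z-z=B^TB(z^0-z)+(I-B^TB)v_Z+f\,\bar v_F.$$

By (3), (4) and (6), the first term in each line has norm at most $C\varepsilon^{5/2}\sqrt N=C\sqrt{\varepsilon k}$. Also $|f||\bar v_F|\le C\varepsilon^{-1}\sqrt n\cdot2k/n\le C\sqrt{\varepsilon k}$. By (2), (3) and (5), the other three terms obey the same bound on any set of at most $k$ sites. On $F$ each field differs from $1$ by at most $2k/(n-1)$.

For small $\varepsilon$, it follows that fewer than $k/2$ sites have $|h_i-\sigma_i|>1/2$. Thus $\sigma$ is $(1/2,\varepsilon^4)$-stable. Normalizing the rows completes the proof. ∎

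*Proof of Theorem 1(a).* Suppose first that $\delta\le\delta_0$, a small absolute constant. Take $\varepsilon=c\delta/\log(1/\delta)$, with $c$ so small that $C\varepsilon\Lambda+\varepsilon^4\le\delta/2$. Lemma 1 applies when $T\le c\sqrt\varepsilon/\Lambda^{3/2}$, and this follows from the hypothesis on $\kappa$. A trajectory started at $\sigma$ then keeps overlap at least $1-\delta=m+\delta$ for an exponentially long time.

If $1/6<m<1-2\delta_0$, then $T\le6\kappa$ is below any prescribed absolute constant, provided the constant in the theorem is small. The network for $\delta_0$ then suffices.

If $m\le1/6$, let $q$ be the largest odd integer with $6m\sqrt q\le1$, so that $q\ge c/m^2$. Fix a small absolute $\varepsilon$, and take the network of Proposition 1 on $N'=\lfloor N/q\rfloor$ sites, with stability parameters $(h,\rho)$. Replace each neuron by a block of $q$ neurons, and each coupling by a block of entries $J_{ij}/\sqrt q$. The leftover neurons receive arbitrary admissible rows and send no output. The field throughout block $i$ is $\sqrt q\,(J\bar s)_i$, where $\bar s$ is the vector of block means. A stable state of the small network thus gives an $(h\sqrt q,\rho)$-stable state of the blocks. Lemma 1 applies if $T\le c\sqrt q$, which holds because $T\le\kappa/m$.

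Let $S_i$ be the sum of $\xi$ over block $i$. The vector $\operatorname{sign}S$ is uniform, and $\mathbb E|S_i|\ge\sqrt{q/3}$. Except for an exponentially small fraction of patterns, $\operatorname{sign}S$ has a nearby stable state $\sigma$, and

$$\sum_i|S_i|\ge\tfrac12N'\sqrt q,\qquad \sum_iS_i^2\le2N'q.$$

From any state in the ball about the enlarged $\sigma$, the mean $u_i$ of the next spin is constant on block $i$. It satisfies $u_i\operatorname{sign}S_i\ge1/2$ on all but $\gamma N'$ blocks, where $\gamma=C\varepsilon\Lambda+\varepsilon^4$. By the Cauchy–Schwarz inequality,

$$\sum_iS_iu_i\ge\Big(\tfrac14-\tfrac32\sqrt{2\gamma}\Big)N'\sqrt q\ge\tfrac15N'\sqrt q.$$

The expected next overlap is therefore at least $6m/5-o(1)$. Hoeffding's inequality and a union bound over the time steps give strong recall. ∎

## IV. Upper bounds for arbitrary interactions

We use one argument for large $\kappa$ and another for bounded $\kappa$. The first rests on a variant of the contraction principle of Ledoux and Talagrand [17], proved in the same way. It is combined below with a quadratic offset, as in Ref. [18].

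**Lemma 2.** *Suppose that $\psi(u)+\psi(v)\le2c_0+L|u+v|$ for all real $u,v$. Let $\Phi,h_1,\dots,h_n$ be bounded functions on a set $\Omega$, and let $y_j$ be independent uniform signs. Then*

$$\mathbb E\sup_\Omega\Big[\Phi+\sum_j\psi(y_jh_j)\Big]\le nc_0+\mathbb E\sup_\Omega\Big[\Phi+L\sum_jy_jh_j\Big].$$

*Proof.* We replace one term at a time, absorbing the others in $\Phi$, so we may take $n=1$. The left side is then at most

$$c_0+\tfrac12\sup_{\omega,\omega'}\big[\Phi(\omega)+\Phi(\omega')+L|h_1(\omega)-h_1(\omega')|\big].$$

By symmetry in $\omega$ and $\omega'$ the absolute value may be dropped, which gives the right side. ∎

**Proposition 2.** *If $\kappa>1$, then $\alpha_+\le(\kappa-1)^{-2}$. If $m\ge5/6$ and $\kappa>3$, then $\alpha_+\le m^2(\kappa-3)^{-2}$.*

*Proof.* Put $h_0=\tanh^{-1}m$ and $\Gamma=1+\alpha^{-1/2}$. Let $\Xi$ be the $N\times p$ matrix of patterns. By (F1) and (F2), $\mathbb E\|\Xi\|^2/p\to\Gamma^2$. For admissible $J$ and any $N\times p$ matrix $U$,

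$$\sum_{i,\mu}\xi_i^\mu(JU)_{i\mu}\le\|J\|_F\|\Xi U^T\|_F\le\sqrt N\,\|\Xi\|\,\|U\|_F. \tag{7}$$

For the first bound take $\psi=\tanh$, $L=1-m^2$ and $c_0=m-Lh_0$. Lemma 2 applies because

$$\tanh u+\tanh v\le2\tanh(|u+v|/2)\le2c_0+L|u+v|.$$

Let $\Psi$ be the supremum of $(Np)^{-1}\sum_{i,\mu}\psi(\beta\xi_i^\mu(JU)_{i\mu})$ over admissible $J$ and sign matrices $U$. Weak recall provides, for each $\mu$, a state from which the expected next overlap is at least $m$. Hence it implies $\Psi\ge m$. Lemma 2 and (7) give $\mathbb E\Psi\le m-L(h_0-\beta\Gamma)+o(1)$. Changing one pattern bit changes $\Psi$ by at most $2/(Np)$, so $\Psi-\mathbb E\Psi\to0$ in probability. Recall therefore fails whp if $\kappa>\Gamma$, which is the first bound.

The second bound also uses the fact that the outputs of one step are the inputs of the next. Set

$$b=\frac{(1-m^2)h_0}{m}=\frac{2h_0}{\sinh2h_0},\quad L=\frac{1-m^2}{1-b},\quad \lambda=\frac{Lh_0}{2m^2},\quad c_0=m-\frac{Lh_0}2, \tag{8}$$

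and take $\psi=\tanh+\lambda\tanh^2$. For $m\ge5/6$ we have $b\le(11/60)\log11<0.44$. Hence $b/(1-b)<50/61\le2m^2/(1+m^2)$, which gives $\lambda\le c_0$.

The line $c_0+Lz$ is tangent to $\psi$ at $h_0$. With $x=\tanh z$, the second derivative $\psi''(z)$ has the sign of $\lambda-x-3\lambda x^2$. Thus on $z\ge0$ the function $\psi$ is first convex and then concave, with its inflection point at $x<1/\sqrt3<m$. Since $\psi(0)=0\le c_0$, we obtain $\psi(z)\le c_0+Lz$ for all $z\ge0$.

To verify the hypothesis of Lemma 2 it suffices to take $u+v=2z>0$, by continuity and because reversing a negative sum only increases $\psi(u)+\psi(v)$. Then $S=(\tanh u+\tanh v)/2$ lies in $[0,\tanh z]$, and the addition formula gives

$$\tfrac12[\psi(u)+\psi(v)]=S+\lambda(1+2S^2-2S\coth2z).$$

This is convex in $S$, with endpoint values $\lambda$ and $\psi(z)$. Both are at most $c_0+Lz$, as required.

Now define

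$$\Psi=\frac1{Np}\sup\sum_{i,\mu}\Big[\psi\big(\beta\xi_i^\mu(JU+\Delta)_{i\mu}\big)-\lambda U_{i\mu}^2-\tfrac12L\beta\Delta_{i\mu}^2\Big],$$

where $J$ is admissible, $|U_{i\mu}|\le1$ and $|\Delta_{i\mu}|\le2\sqrt N$. We apply Lemma 2 and (7), and maximize the two resulting quadratics. This gives

$$\mathbb E\Psi\le c_0+\frac{L^2\beta^2\Gamma^2}{4\lambda}+\frac{L\beta}2+o(1). \tag{9}$$

Suppose that $J$ recalls every pattern weakly over $t$ steps. Run the trajectory of pattern $\mu$, choose $u$ uniformly in $\{1,\dots,t\}$, and take as columns

$$U^\mu=\tanh(\beta Js(u-1)),\qquad \Delta^\mu=J(s(u)-U^\mu).$$

Then $JU^\mu+\Delta^\mu=Js(u)$. We average over the trajectory, the time $u$ and the sites. The $\tanh$ term gives at least $m-2/t$. The $\tanh^2$ and $U^2$ terms telescope to at least $-\lambda/t$. Conditional independence of the spins gives $\mathbb E\Delta_{i\mu}^2\le1$. Hence

$$\Psi\ge m-L\beta/2-O(1/t).$$

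As before, $\Psi$ concentrates. Comparison with (9) shows that recall fails whp if $\kappa^2-2\kappa>m^2\Gamma^2$. This inequality holds when $\alpha>m^2(\kappa-3)^{-2}$. ∎

For bounded $\kappa$ we need three lemmas on the perceptron. In each, $X$ is a $p\times n$ matrix of independent uniform signs, with $p/n\to\alpha\in(0,\infty)$. The first lemma repairs small violations of the constraints. It uses iterative soft thresholding under a restricted isometry condition [19]; the idea of repairing an approximate perceptron solution goes back to Ref. [20].

**Lemma 3.** *For every $\varepsilon>0$ there is $\eta>0$ such that whp there is an odd map $V:\mathbb R^p\to\mathbb R^n$, with Lipschitz constant $O(n^{-1/2})$ and $|V|\le\varepsilon$, for which*

$$\|XV(r)-r\|_\infty\le\varepsilon\qquad\text{whenever }|r|^2\le\eta n.$$

*Proof.* Let $Q=I-XX^T/n$. By (F2), $\|Q\|=O(1)$ and $\|Q\|_{2k}\le1/2$ for some $k$ proportional to $n$. Let $\phi(x)=\operatorname{sign}(x)(|x|-\varepsilon)_+$ act on each coordinate. For $|r|^2\le\eta n$, consider $v\mapsto\phi(r+Qv)$ on the closed set of $k$-sparse vectors of norm at most $2\sqrt{\eta n}$.

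For small $\eta$ the image has $O(\eta n/\varepsilon^2)\le k$ nonzero entries. Its norm is therefore at most $|r|+|v|/2$, so the set is preserved. The bound on $\|Q\|_{2k}$ makes the map a contraction with ratio $1/2$. Its fixed point $v(r)$ is odd and 2-Lipschitz in $r$, and satisfies $\|r-XX^Tv(r)/n\|_\infty\le\varepsilon$. Put $V(r)=X^Tv(r)/n$, which has norm $O(\sqrt\eta)\le\varepsilon$. Extend $V$ to all $r$ by first projecting onto the ball $|r|^2\le\eta n$. ∎

The next lemma is the usual cavity comparison.

**Lemma 4.** *Let $\ell$ be continuous with $0\le\ell(z)\le C(1+z^2)$, and let $w^*$ attain $H=\min_{|w|\le1}\sum_\mu\ell((Xw)_\mu)$. Then $\operatorname{Var}H=O(p)$ and $\mathbb E\,\ell((Xw^*)_\mu)^3=O(1)$.*

*Proof.* Let $H_\mu$ and $w^\mu$ be the minimum and a minimizer with row $\mu$ deleted. Then

$$0\le\ell((Xw^*)_\mu)\le H-H_\mu\le\ell((Xw^\mu)_\mu).$$

The right side has bounded moments, because $w^\mu$ is independent of row $\mu$. The variance bound follows from the Efron–Stein inequality. ∎

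For a $p\times n$ matrix $Y$, let $\mathcal Y(Y;\kappa',\gamma)$ be the set of $y\in\{\pm1\}^p$ for which some $|w|\le1$ satisfies $y_\mu(Yw)_\mu>\kappa'$ for all but $\gamma p$ indices. The following lemma extends Gardner's bound to inputs that have been deliberately altered.

**Lemma 5.** *Let $\kappa_1\ge0$ and $\alpha>\alpha_G(\kappa_1)$. There is $\gamma>0$ such that whp*

$$|\mathcal Y(Y;\kappa_1,\gamma)|\le2^pe^{-\gamma p}\qquad\text{for all $Y$ with }\|Y-X\|_F^2\le\gamma np.$$

*Proof.* If $\kappa_1=0$, then $\alpha>2$. Any $p'$ vectors in $\mathbb R^n$ admit at most $2\sum_{j<n}\binom{p'-1}j$ linearly separable labelings [1]. For $p'=(1-\gamma)p$ this is a fraction at most $e^{-cp}$ of all labelings, uniformly for small $\gamma$. The choice of exceptional indices costs a factor $\binom p{\gamma p}$, and the claim follows.

Otherwise choose $0<\kappa_2<\kappa_1$ with $\alpha>\alpha_G(\kappa_2)$. We first show that for some $\gamma_2>0$, whp

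$$|\mathcal Y(X;\kappa_2,\gamma_2)|<2^{p-1}. \tag{10}$$

Put $v_\mu=(\kappa_2-(Xw)_\mu)_+$. There is $\eta>0$ such that whp every $|w|\le1$ has $|v|^2>\eta n$. Otherwise $w+V(v)$, with $\varepsilon$ small in Lemma 3, would contradict (F3) after normalization. Apply Lemma 4 with $\ell(z)=(\kappa_2-z)_+$. At the minimizer,

$$\Big(\mathbb E\sum v_\mu^2\Big)^2\le\mathbb EH\cdot\mathbb E\sum v_\mu^3\le Cp\,\mathbb EH.$$

Hence $H\ge cp$ whp. A vector $w$ violating only $\gamma_2p$ constraints would give $H\le\kappa_2\gamma_2p+\sqrt{\gamma_2p}\,\|X\|$, which is smaller for small $\gamma_2$. Multiplying the rows of $X$ by signs preserves its law, so each $y$ belongs to $\mathcal Y(X;\kappa_2,\gamma_2)$ with the same vanishing probability. Markov's inequality gives (10).

Suppose now that (10) holds but the conclusion fails for some $Y$. The constants below do not depend on $\gamma$. The ellipsoid $\{(Y-X)w:|w|\le1\}$ has Gaussian width at most $\sqrt{\gamma np}$. By Sudakov's inequality it is covered by $e^{C\sqrt\gamma p}$ balls of radius $\gamma^{1/4}\sqrt n$. A point of such a ball differs from its center by more than $\kappa_1-\kappa_2$ in at most $C\sqrt\gamma p$ coordinates. So there is one center $u$ such that a fraction at least $e^{-C\sqrt\gamma p}$ of all $y$ admit a vector $|w|\le1$ with

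$$y_\mu(Xw+u)_\mu>\kappa_2 \tag{11}$$

outside $C\sqrt\gamma p$ indices.

By McDiarmid's inequality, a fraction $1-o(1)$ of all $y$ lie within Hamming distance $C\gamma^{1/4}p$ of this set. For most $y$, therefore, both $y$ and $-y$ satisfy (11) outside $C\gamma^{1/4}p$ indices, with vectors $w$ and $w'$ respectively. Adding the two inequalities eliminates $u$ and gives $y_\mu(X(w-w')/2)_\mu>\kappa_2$. For small $\gamma$ this contradicts (10). ∎

**Proposition 3.** *Let $\kappa_0\ge0$ and $\alpha>\alpha_G(\kappa_0)$. There is $\eta>0$ such that $\alpha_+\le\alpha$ whenever $\kappa\ge\kappa_0$ and $\delta\log(1/\delta)\le\eta\min(1,\kappa^2)$.*

*Proof.* Choose $0<\varepsilon<1/4$ such that $\kappa_1=(1-3\varepsilon)\kappa_0$ satisfies $\alpha>\alpha_G(\kappa_1)$. Take $\gamma$ from Lemma 5, with $n=N$.

Suppose that $J$ recalls every pattern weakly over $t\ge2$ steps. Averaging the number of errors over pairs of consecutive times gives, for each $\mu$, a state $s^\mu$ with

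$$\#\{i:s_i^\mu\ne\xi_i^\mu\}+\sum_i\big[1+e^{2\beta\xi_i^\mu(Js^\mu)_i}\big]^{-1}\le4\delta N.$$

Since $e^{2\beta\kappa}\le1/\delta$, we have $\xi_i^\mu(Js^\mu)_i>(1-\varepsilon)\kappa$ for all but a fraction $8\delta^\varepsilon$ of the pairs $(i,\mu)$.

Each neuron serves both as an input and as an output, and we separate the two roles at random. Form a set $G$ by including each site independently with probability $\theta=\theta_0\min(1,\kappa^2)$, where $\theta_0=\min(\varepsilon,\gamma\varepsilon^2/20)$. Condition on $i\in G$. Because $J_{ii}=0$, the sum $\sum_{j\notin G}J_{ij}s_j^\mu$ has mean $(1-\theta)(Js^\mu)_i$ and variance at most $\theta$.

Say that $(i,\mu)$ fails if $\xi_i^\mu$ times this sum is at most $(1-3\varepsilon)\kappa$. By Chebyshev's inequality, the expected number of failures with $i\in G$ is at most

$$\theta Np\,(8\delta^\varepsilon+\theta_0/\varepsilon^2)\le\gamma\theta Np/10$$

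for small $\eta$. Markov's inequality and the concentration of $|G|$ show that, with probability at least $1/2$, at least $\theta N/2$ sites of $G$ have no more than $\gamma p$ failures each.

Let $X$ be $\Xi^T$ with the columns in $G$ replaced by fresh random signs. Let $Y$ agree with $X$ on $G$ and have entries $s_j^\mu$ elsewhere. We have shown that, given recall, the following event $\mathcal E$ has probability at least $1/2$: there is a sign matrix $Y$, differing from $X$ in at most $4\delta Np$ entries, such that $(\xi_i^\mu)_{\mu\le p}\in\mathcal Y(Y;\kappa_1,\gamma)$ for at least $\theta N/2$ sites $i\in G$.

Without the conditioning on recall, these label vectors are independent and uniform given $G$ and $X$. Lemma 5 and a union bound over $Y$ and over the sites give

$$P(\mathcal E)\le o(1)+2^N\exp\big\{Np\,[C\delta\log(1/\delta)-\gamma\theta/2]\big\}.$$

This tends to zero for small $\eta$, and so does the probability of recall. ∎

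The upper bounds of both theorems now follow. In Theorem 1(b), use Proposition 2 if $\kappa\ge2$, and Proposition 3 with $\kappa_0=0$ and $\alpha=3$ if $\kappa<2$. The upper bound in Theorem 2(b) is contained in Proposition 2. In Theorem 2(a), pass to a subsequence on which $\kappa\to\kappa_\infty\in[0,\infty]$. If $\kappa_\infty=\infty$, use Proposition 2 and $\alpha_G(\kappa)\sim\kappa^{-2}$. Otherwise use Proposition 3, with $\kappa_0$ slightly below $\kappa_\infty$, or with $\kappa_0=0$ if $\kappa_\infty=0$.

## V. Networks attaining the bounds

For large $\kappa$ the bound is attained by the projection rule without self-couplings [21].

**Proposition 4.** *For $0<\varepsilon\le1/10$ there is $\alpha_0>0$ with the following property. If $m\ge5/6$ and $\alpha=m^2/[(1+\varepsilon)\kappa]^2\le\alpha_0$, then whp an admissible $J$ recalls all $\alpha N$ patterns strongly, starting from the patterns themselves.*

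*Proof.* Let $\Pi$ be the orthogonal projection onto the span of the patterns. Put $J_{ij}=\Pi_{ij}/\sqrt{\Pi_{ii}(1-\Pi_{ii})}$ for $i\ne j$, which is admissible. The extreme singular values in (F2) give $\Pi_{ii}=\alpha(1+O(\sqrt\alpha))$ for every $i$. With $h_0=\tanh^{-1}m$ and $g=\beta/\sqrt\alpha=(1+\varepsilon)h_0/m$, we have

$$\beta(Js)_i=g\big[(1+O(\sqrt\alpha))(\Pi s)_i+O(\alpha)\big].$$

Put $r=\sqrt{\eta\delta}$. We choose $\eta$ small in terms of $\varepsilon$, and then $\alpha_0$ small in terms of both. For a stored pattern $\xi$ define

$$\mathcal B=\{s:\ |\Pi s-x\xi|\le r\sqrt N\ \text{ for some }x\in[m,1]\}.$$

This set contains $\xi$. Take $s\in\mathcal B$, and put $v=\Pi s-x\xi$ and $u=\tanh(\beta Js)$. Call a site bad if $|v_i|>\varepsilon/5$. There are at most $25r^2N/\varepsilon^2$ bad sites. At every other site,

$$\beta\xi_i(Js)_i=g(x+e_i)\ge(1+\varepsilon/2)h_0,\qquad |e_i|\le|v_i|+C\sqrt\alpha\le\varepsilon/4.$$

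Since $1-\tanh[(1+\varepsilon/2)h_0]\le2\delta e^{-\varepsilon/2}$, the expected next overlap satisfies

$$\xi\cdot u/N\ge1-2\delta e^{-\varepsilon/2}-50\eta\delta/\varepsilon^2\ge m+\varepsilon\delta/2. \tag{12}$$

It remains to show that the next state $s'$ stays in $\mathcal B$. Put $x'=\tanh(gx)\in[m,1]$. We split $\Pi s'-x'\xi=\Pi(u-x'\xi)+\Pi(s'-u)$ into three contributions.

*Good sites.* For $|e|\le\varepsilon/4$, the slope of $e\mapsto\tanh g(x+e)$ is at most $g(1-m^2)=(1+\varepsilon)b$, with $b$ as in (8). This is at most $\min(1/2,C\sqrt\delta)$. The part of $u-x'\xi$ on the good sites therefore has norm at most $(r/2+C\sqrt{\alpha\delta})\sqrt N$.

*Bad sites.* The remaining part of $u-x'\xi$ has norm at most $10r\sqrt N/\varepsilon$. It is supported on at most $\theta N$ sites, where $\theta=25\eta/\varepsilon^2$. By (F2), $\Pi$ multiplies the norm of any such vector by at most $C\sqrt{\alpha+\theta\log(e/\theta)}\le\varepsilon/100$.

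*Thermal noise.* By (12), $\sum_i(1-u_i^2)\le4\delta N$. Hence $\mathbb E|\Pi(s'-u)|^2\le8\alpha\delta N$.

Together these give $\mathbb E|\Pi s'-x'\xi|\le0.7r\sqrt N$. By (F1) and (12), except with exponentially small probability, $s'$ lies in $\mathcal B$ and has overlap at least $m+\varepsilon\delta/4$. A union bound over the time steps completes the proof. ∎

For bounded $\kappa$ the margin alone does not suffice, because a few errors might alter the fields at many sites. We therefore select solutions of Gardner's problem whose small submatrices have small norm.

**Proposition 5.** *Let $\kappa_1>0$ and $\alpha<\alpha_G(\kappa_1)$. There is $K$ such that, for each fixed $0<\rho<1/2$, whp there is a matrix $J$ with zero diagonal, row norms at most one, and*

$$\xi_i^\mu(J\xi^\mu)_i\ge\kappa_1\ \text{ for all }i,\mu,\qquad \|J\|_{\rho N}\le K\sqrt{\rho\log(1/\rho)}.$$

*Proof.* Choose $\kappa_2>\kappa_1$ and an integer $q$ with $\alpha q/(q-1)<\alpha_G(\kappa_2)$. Divide the sites into $q$ equal groups, with no couplings inside a group. Fix one group, and let $X$ be the $p\times n$ matrix of pattern bits outside it. The label vectors $y=(\xi_i^\mu)_\mu$ of its sites are uniform, and independent of each other and of $X$. Choose $\varepsilon$ with $(\kappa_2-2\varepsilon)/(1+2\varepsilon)\ge\kappa_1$, and take $\eta$ and $V$ from Lemma 3.

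We first make the constraints two-sided. For $B>\kappa_2$ put $a=(B+\kappa_2)/2$ and $\mathcal Q=[\kappa_2-a,a-\kappa_2]^p$. The function

$$D(z)=\min_{|w|\le1}\operatorname{dist}(z-Xw,\mathcal Q)$$

is convex and 1-Lipschitz, and

$$D(ay)^2=\min_{|w|\le1}\sum_\mu\operatorname{dist}\big(y_\mu(Xw)_\mu,[\kappa_2,B]\big)^2.$$

By (F3), whp the shortest solution of $y_\mu(Xw)_\mu\ge\kappa_2$ exists and has norm at most one. Either constraint $\mu$ is tight there, or that solution equals the shortest one with constraint $\mu$ deleted. The latter is independent of row $\mu$, so a fourth moment bound gives $\mathbb ED(ay)^2\le3p/B^2+o(p)$. By Lemma 4, $D(ay)\le2\sqrt p/B$ whp. For all $X$ outside an event of vanishing probability, the conditional median of $D(ay)$ then obeys the same bound. Take $B$ large. By (F1), whp

$$D(ay)\le\sqrt{\eta n}/4\quad\text{at all sites of the group simultaneously.}$$

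Next we build a solution from Lipschitz functions of continuous variables. Using auxiliary randomness, write $y=\operatorname{sign}g$ with $g$ uniform on $[-1,1]^p$. Let $y'$ be $g/\tau$ truncated to $[-1,1]$ in each coordinate, and let $y''=y-y'$. Then $y'$ is an odd $\tau^{-1}$-Lipschitz function of $g$. The vector $\tilde g=y-g$ is also uniform on $[-1,1]^p$, and

$$y''_\mu=\tau^{-1}\operatorname{sign}(\tilde g_\mu)\,(|\tilde g_\mu|-1+\tau)_+$$

is an odd $\tau^{-1}$-Lipschitz function of $\tilde g$. For a small fixed $\tau$, we have $a|y''|\le\sqrt{\eta n}/4$ except with exponentially small probability. Then $D(ay')\le\sqrt{\eta n}/2$.

Let $w_0(z)$ minimize $\operatorname{dist}(z-Xw,\mathcal Q)^2+\eta n|w|^2/2$ over $|w|\le1$. Let $r(z)$ be $z-Xw_0(z)$ minus its projection onto $\mathcal Q$. Both maps are odd. The objective is $\eta n$-strongly convex, and its gradient is $2\|X\|$-Lipschitz in $z$. Thus $w_0$ is $O(n^{-1/2})$-Lipschitz and $r$ is $O(1)$-Lipschitz. Moreover $|r(ay')|^2\le D(ay')^2+\eta n/2\le\eta n$. Set

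$$w=\big[w_0(ay')+V(r(ay'))\big]+V(ay'').$$

By Lemma 3, $ay-Xw$ is within $2\varepsilon$ of $\mathcal Q$ in each coordinate. Hence $y_\mu(Xw)_\mu\ge\kappa_2-2\varepsilon$ for all $\mu$, while $|w|\le1+2\varepsilon$. We take $w/(1+2\varepsilon)$ as the row of $J$.

For a unit vector $v$, the product $w\cdot v$ is the sum of an odd $O(N^{-1/2})$-Lipschitz function of $g$ and another such function of $\tilde g$. By (F1) it is centered and subgaussian with variance parameter $O(1/N)$. Given $X$, the rows of the group are independent. The same bound therefore holds for $u\cdot Jv$, for any unit vector $u$ supported in the group. A union bound over the supports and nets of $\rho N$-sparse $u$ and $v$ involves $e^{C\rho\log(1/\rho)N}$ pairs, and gives the stated norm bound for the rows of the group. Summing over the $q$ groups completes the proof. ∎

*Lower bounds in Theorem 2.* Proposition 4 gives part (b), and also part (a) along subsequences with $\kappa\to\infty$. Suppose instead that $m\to1$ and $\kappa\to\kappa_\infty<\infty$. Given $\alpha<\alpha_G(\kappa_\infty)$, choose $\kappa_\infty<h<\kappa_1$ with $\alpha<\alpha_G(\kappa_1)$. Apply Proposition 5 with $\rho=\delta/2$.

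For small $\delta$ we have $\|J\|_{\rho N}\le(\kappa_1-h)/3$. By (2), every pattern is then $(h,\rho)$-stable, and remains so when the rows are normalized. Eventually $h/\kappa$ exceeds a fixed number greater than one, so $e^{-2\beta h}\le(2\delta)^{h/\kappa}\le\rho/4$. Lemma 1 gives strong recall from the pattern. ∎

*Lower bound in Theorem 1(b).* For $m\ge5/6$, apply Proposition 4 with $\varepsilon=1/10$. If its value of $\alpha$ exceeds $\alpha_0$, first raise $m$ at fixed $T$ until the two are equal. This gives $\alpha_-\ge c/(1+\kappa^2)$.

For smaller $m$ we use mixture states [22]. Divide the patterns into groups of odd size $q$, and store only the sitewise majority $\sigma$ of each group. These majorities are independent uniform patterns. For $\xi$ in the group of $\sigma$, the signs $\xi_i\sigma_i$ are independent, with a common mean $b_q\ge(3q)^{-1/2}$. They are also independent of all the majorities, and hence of the couplings and the trajectory.

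At any time when the overlap with $\sigma$ is at least $m'+a$, Hoeffding's inequality shows that the overlap with $\xi$ is at least $b_q(m'+a/2)$, except with exponentially small probability. A union bound over times and patterns, together with Markov's inequality, yields

$$\alpha_-(b_qm',T)\ge q\,\alpha_-(m',T). \tag{13}$$

For $m<5/6$, take $m'=5/6$ and an odd $q\ge c/m^2$ with $b_qm'\ge m$; this is possible since $b_1=1$. Then $\alpha_-(m,T)\ge c/[m^2(1+T^2)]\ge c/(1+\kappa^2)$. ∎

## VI. Discussion

The finite-temperature capacity proposed in Ref. [6] has two phases in a fully connected network. In the linear phase it is governed by $\kappa=T\tanh^{-1}m$. Near perfect recall, and away from the boundary, the freedom to displace the retrieval states brings no gain to leading order, and Gardner's margin $\kappa$ corresponds to a sustainable error rate $e^{-(2+o(1))\kappa/T}$. At high temperature and $m\ge5/6$, the projection rule is asymptotically optimal among all admissible couplings. Some restriction on $m$ is needed in that statement: by (13), $T^2\alpha_-$ is at least of order $1/m^2$ for small $m$ and large $T$, whereas the formula of Theorem 2(b) would keep it bounded.

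The calculation for diluted networks in Ref. [6] gave a capacity equal to $2$ at $T=0$ for every $m$, and bounded as $m\to0$. The fully connected capacity defined here behaves differently, since it is infinite near both limits. For small $\delta$, a greedy choice among the states of Proposition 1 gives at least $2^{(1-\delta)N}$ disjoint long-lived regions of linear radius. Pairwise couplings can thus support a thermally stable code of rate arbitrarily close to one. Unlike the networks of Refs. [10,11], ours is asymmetric, and its memories need not be exact fixed points.

In the exponential phase the register must be written before the dynamics starts. We do not claim that the retrieval state is reached from the unmodified pattern. Indeed, for any fixed admissible $J$, the mean overlap one step after starting at a random pattern is zero. Our proof also supplies no efficient way to find the register state.

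Several questions remain. The two conditions in Theorem 1 differ by a factor of order $\log^{3/2}(1/\delta)$, and we have not shown that a single sharp line separates the phases. The exact capacity at general fixed $m$ and $T$ is unknown. It would also be useful to know how symmetry of the couplings moves the boundary, and whether sequential updating allows a network to write its own register.

## References

1. T. M. Cover, IEEE Trans. Electron. Comput. **14**, 326 (1965).
2. E. Gardner, J. Phys. A **21**, 257 (1988).
3. M. Shcherbina and B. Tirozzi, Commun. Math. Phys. **234**, 383 (2003).
4. M. Stojnic, *Another look at the Gardner problem*, arXiv:1306.3979.
5. A. Montanari, F. Ruan, B. Saeed and Y. Sohn, *Universality of max-margin classifiers*, arXiv:2310.00176.
6. G. M. Shim, D. Kim and M. Y. Choi, *Optimal storage capacity of neural networks at finite temperatures*, arXiv:cond-mat/9306032.
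7. K. Y. M. Wong and D. Sherrington, J. Phys. A **23**, 4659 (1990).
8. D. J. Amit, M. R. Evans, H. Horner and K. Y. M. Wong, J. Phys. A **23**, 3361 (1990).
9. C. M. Newman, Neural Networks **1**, 223 (1988).
10. C. Hillar and N. M. Tran, *Robust exponential memory in Hopfield networks*, arXiv:1411.4625.
11. R. Chaudhuri and I. Fiete, *Associative content-addressable networks with exponentially many robust stable states*, arXiv:1704.02019.
12. S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013).
13. R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).
14. Z. D. Bai and Y. Q. Yin, Ann. Probab. **21**, 1275 (1993).
15. D. A. Spielman, IEEE Trans. Inf. Theory **42**, 1723 (1996).
16. N. Sauer, J. Combin. Theory A **13**, 145 (1972); S. Shelah, Pacific J. Math. **41**, 247 (1972).
17. M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991).
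18. T. Liang, A. Rakhlin and K. Sridharan, *Learning with square loss: localization through offset Rademacher complexity*, Proc. COLT (2015).
19. I. Daubechies, M. Defrise and C. De Mol, Commun. Pure Appl. Math. **57**, 1413 (2004); E. J. Candès and T. Tao, IEEE Trans. Inf. Theory **51**, 4203 (2005).
20. J. H. Kim and J. R. Roche, J. Comput. Syst. Sci. **56**, 223 (1998).
21. L. Personnaz, I. Guyon and G. Dreyfus, J. Physique Lett. **46**, L359 (1985); I. Kanter and H. Sompolinsky, Phys. Rev. A **35**, 380 (1987).
22. D. J. Amit, H. Gutfreund and H. Sompolinsky, Phys. Rev. A **32**, 1007 (1985).
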